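# Calibrated Ratio Surrogates for Conditional Classification with Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional classification seeks a sizable subpopulation on which a given classifier rarely errs. For Gaussian features and subpopulations defined by homogeneous halfspaces, Huang and Juba (2025a) achieved conditional error $\tilde O(\sqrt{\mathrm{opt}})$ in polynomial time. They left open a better rate, log-concave features, and general halfspaces. We answer all three questions positively, using surrogates in ratio form and normalized ascent. For homogeneous halfspaces we achieve $O(\mathrm{opt}\log(2/\mathrm{opt}))+\varepsilon$ under the Gaussian, and $O(\mathrm{opt}\log^2(2/\mathrm{opt}))+\varepsilon$ under every isotropic log-concave distribution. For general halfspaces of any fixed Gaussian mass $\alpha$, we achieve a constant factor at a constant loss of mass: for example, error $2.01\,\mathrm{opt}+\varepsilon$ on mass $\alpha/2$. The labels are arbitrary, and the running times are polynomial in the dimension and $1/\varepsilon$.

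## 1 Introduction

A classifier that is poor on a whole population may be accurate on part of it. *Conditional classification* asks for a simple selector, such as a halfspace, that identifies this part. A selector is evaluated by the probability of an error given selection. We write $\mathrm{opt}$ for the best value in the selector class.

Huang and Juba (2025a) gave the first approximation guarantee for halfspace selectors. Their algorithm attains $\tilde O(\sqrt{\mathrm{opt}})$ for homogeneous halfspaces under Gaussian features. They raised three questions. Can the square root be improved? Can the Gaussian be replaced by log-concave distributions? Can one handle general halfspaces, which are needed to select a minority of the population?

The conditional error is linear-fractional in the confusion matrix. For such metrics, Bao and Sugiyama (2020) proposed to avoid estimating label probabilities and to work with a concave-over-convex surrogate ratio. Their method raises the numerator while it is negative, estimates directions from products of independent samples, and takes normalized steps. Their calibration analysis concerns all measurable classifiers and does not address approximation within halfspaces. Our algorithms resemble their design, but rebuild the surrogate at every step on the errors of the current selector. These errors form a measure of bounded density relative to the features, and our losses depend only logarithmically on that bound.

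**Contributions:**

(i) *Near-linear error* (Corollary 8): For homogeneous selectors, the square root is replaced by $\mathrm{opt}\log(2/\mathrm{opt})$. The exponent of $\mathrm{opt}$ is therefore optimal.

(ii) *Log-concave features* (Theorem 7, Corollary 8): One more logarithm suffices for every isotropic log-concave distribution, even if the selector must contain a given point.

(iii) *General halfspaces* (Theorem 9): Under the Gaussian, fix $\alpha,\lambda\in(0,1)$ and $c>1/(1-\lambda)$. We find a halfspace of mass at least $\lambda\alpha$ whose error is at most $\varepsilon$ plus $c$ times that of any halfspace of mass at least $\alpha$.

## 2 Preliminaries

We observe independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$, where $Y=1$ means that a fixed classifier errs. A finite list of classifiers is handled by treating each separately and validating. Let $Q$ be the law of $X$, and let
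$$\nu(S)\doteq\mathbb P(X\in S,\ Y=1).$$
Nothing is assumed about $Y$ given $X$. Hats denote empirical measures, $\gamma$ is the standard Gaussian measure, and $|\cdot|$ is the Euclidean norm. Put $S_{w,t}\doteq\{x:w\cdot x\ge t\}$ and $S_w\doteq S_{w,0}$. Throughout, $\varepsilon\in(0,1/2]$. We count real arithmetic operations, and allow eigendecompositions and Gaussian draws.

**Definition 1 (Conditional error).** The conditional error of $S$ is $\mathcal L(S)\doteq\nu(S)/Q(S)$.

**Definition 2 (Domination).** For $M\ge1$, $Q$ is *$M$-dominated* by $D$ if $Q(E)\le M\,D(E)$ for every Borel set with $E=-E$.

**Standard facts:** Let $D$ be log-concave and isotropic, meaning that it has mean zero and identity covariance.

- **(F1)** Every $r$-dimensional marginal of $D$ has density at most $C_0^r$, for a universal $C_0\ge1$. This is the slicing theorem (Klartag and Lehec, 2025) in its form for measures (Ball, 1988).
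- **(F2)** For unit $v$ and $s\ge0$, we have $D(|v\cdot x|>s)\le e^{1-s}$ and $D(S_v)\ge1/e$ (Lovász and Vempala, 2007).
- **(F3)** A polynomial $q$ of degree at most $j$ satisfies $\|q\|_{L^r(\gamma)}\le(r-1)^{j/2}\|q\|_{L^2(\gamma)}$ for $r\ge2$ (O'Donnell, 2014).

## 3 Ratio Surrogates and Optimization

Sections 3.1 and 3.2 treat homogeneous selectors, and Section 3.3 treats general ones.

### 3.1 Reweighted Surrogate Utility

Let $Q$ be $M$-dominated by an isotropic log-concave $D$. Let $T$ be the distribution of the errors inside the current selector $S_w$. A much better selector $S_u$ has small $T(S_u)$. We replace the utility $1-2T(S_u)$ by
$$
\mathcal U_A(u)\doteq\frac{\mathbb E_T[-u\cdot X/\rho_A(X)]}{\mathbb E_T[|u\cdot X|/\rho_A(X)]},
\qquad \rho_A(x)\doteq\sqrt{1+x^\top Ax/k},
$$
where $A\succeq0$ and $k$ are chosen below.

The numerator is linear and the denominator is convex. For $\tau\in(0,1)$, the inequality $\mathcal U_A(u)\ge\frac{1-\tau}{1+\tau}$ is equivalent to $\mathbb E_T[\phi_\tau(-u\cdot X/\rho_A(X))]\le0$, where $\phi_\tau(s)=\max(-s,-\tau s)$. This loss has the slope discrepancy at the origin used by Bao and Sugiyama (2020). At the current $w$ the numerator is nonpositive, so we ascend along its gradient.

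### 3.2 Tractability of the Weights

The weights must prevent a few distant errors from cancelling many errors close to the boundary of $S_u$. Set
$$c_0\doteq350\pi C_0^2,\qquad k\doteq\lceil8\log(8M/\varepsilon)\rceil,\qquad H\doteq\sqrt k+b\sqrt{c_0}.$$
Here $b\doteq1+\log(64c_0M/\varepsilon)$ in general, and $b\doteq\sqrt{2\log(128c_0M/\varepsilon)}$ if $D=\gamma$. Also set
$$\Sigma_A\doteq\mathbb E_T[XX^\top/\rho_A(X)^2],\qquad \mu\doteq\frac{2^{-k/2}}{4H^2\sqrt{c_0}}.$$
Let $W$ be a closed convex cone, given with a nonzero element and its Euclidean projection $\Pi_W$.

> **Algorithm 1: Reweighted normalized ascent**
>
> Start from $w=0$ and repeat $\lfloor\mu^{-2}\rfloor+1$ times:
> 1. Record $w$. Stop if $\hat\nu(S_w)\le\varepsilon$. Otherwise let $T$ be $\hat\nu$ conditioned on $S_w$.
> 2. Set $A=0$. While some $a$ satisfies $a^\top\Sigma_Aa<1=a^\top(A+c_0I)^{-1}a$, replace $A$ by $A+aa^\top$. Make at most $k$ updates.
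> 3. Let $g=-\mathbb E_T[X/\rho_A(X)]$. Stop if $g=0$. Otherwise set $w\leftarrow\Pi_W(w+g/|g|)$.
>
> Return the recorded $w$ with least $\hat\nu(S_w)$. If it is zero, return any nonzero element of $W$.

Each test in Step 2 is an eigenvalue computation. Call the sample *regular* if the following hold.

- **(R1)** For every set $E$ defined by one polynomial inequality of degree at most two, both $|\hat Q(E)-Q(E)|$ and $|\hat\nu(E)-\nu(E)|$ are at most $\varepsilon/(16H^2)$.
- **(R2)** For every unit $v$, $\mathbb E_{\hat Q}[(|v\cdot X|-b)_+^2]\le\varepsilon/(16c_0)$.

**Lemma 3.** *A sample of size $\mathrm{poly}(d,1/\varepsilon,\log M)$ is regular with probability at least $0.9$. On a regular sample, Step 2 always ends with*
$$\Sigma_A\succeq(A+c_0I)^{-1}\succeq2^{-k}c_0^{-1}I.$$

The proof is in App. B.

### 3.3 Two-sample Direction Estimator

Now let $Q=\gamma$, and put $\Lambda\doteq2+\log(1/\varepsilon)$. For a minority selector, the first two moments of the errors may be uninformative, so we need a richer direction estimator.

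Let $T\le\gamma/\varepsilon$ be a probability measure. Draw $X\sim T$ and $G\sim\gamma$ independently, and define
$$
Z\doteq\frac{X+G}{\sqrt2},\qquad Z'\doteq\frac{X-G}{\sqrt2},\qquad \mathcal V(a)\doteq\mathbb E[Z'e^{ia\cdot Z}].
$$
The estimating function $\mathcal V$ vanishes when $T=\gamma$. We detect a nonzero $u\cdot\mathcal V(a)$ through a second linear-over-convex ratio,
$$
\max_{q\in\mathcal F}\frac{\hat{\mathbb E}[(u\cdot Z')q(Z)]}{\hat{\mathbb E}[q(Z)^2]^{1/2}},\tag{1}
$$
where $\mathcal F$ is a linear space of polynomials. Least squares solves (1) for all $u$ simultaneously.

**Lemma 4.** *Fix $\Omega\ge1$ and $\kappa\in(0,1]$. From samples of $T$, one can compute a matrix $\Gamma\succeq0$ in time $(d/\varepsilon)^{O_{\Omega,\kappa}(1)}$ with the following property. For any fixed $u,a$ with $|u|\le2$ and $|a|\le\Omega$, with probability at least $1/2$,*
$$\operatorname{tr}\Gamma\le70\Lambda,\qquad\text{and}\qquad |u\cdot\mathcal V(a)|\ge\kappa\ \Longrightarrow\ u^\top\Gamma u\ge\kappa^2/64.$$

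The proof is in App. C. Lemma 6 will supply $\Omega$ and $\kappa$. Put $\eta\doteq\kappa/(216\sqrt\Lambda)$. Write $\bar p\doteq p/|p|$, with $\bar0$ any fixed unit vector.

> **Algorithm 2: Randomized normalized ascent at level $\ell\ge\varepsilon$**
>
> Start from $p=0$ and repeat $\lfloor\eta^{-2}\rfloor+1$ times, with fresh samples:
> 1. Record $\bar p$. Estimate a threshold $s$ with $\nu(S_{\bar p,s})\in[\ell,\ell+\varepsilon]$.
> 2. Let $T$ be $\nu$ conditioned on $S_{\bar p,s}$. Compute $\Gamma$, sampling $T$ by rejection.
> 3. Draw $\xi\sim\mathcal N(0,\Gamma+pp^\top)$. Replace $p$ by the projection of $p+\eta\,\xi/|\xi|$ onto the unit ball.
>
> End the run if a step cannot be completed within its polynomial time budget.

Each step will make progress only with constant probability. The trace bound limits the number of steps to $O(\log(1/\varepsilon))$, so polynomially many restarts suffice.

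## 4 Calibration Analysis: Bridging Surrogates and Conditional Error

We now show that the surrogates detect every selector that is much better than the current one. Both proofs are in App. A.

**Lemma 5 (Homogeneous calibration).** *Consider an iteration of Algorithm 1 on a regular sample. If a unit vector $u$ satisfies $T(S_u)\le1/(16H^2)$, then $\mathcal U_A(u)\ge1/2$, $g\ne0$, and $u\cdot g/|g|\ge\mu$.*

For general halfspaces, fix $\alpha,\lambda\in(0,1)$ and $c>1/(1-\lambda)$. Call a unit vector $v$ *$\ell$-good* if some $S_{v,s}$ has $\gamma(S_{v,s})\ge\lambda\alpha$ and $\mathcal L(S_{v,s})\le\ell+\varepsilon$.

**Lemma 6 (General calibration).** *There are $\Omega\ge1$ and $\kappa\in(0,1]$, depending only on $\alpha,\lambda,c$, with the following property. Suppose that:*

- *$S^*=S_{w^*,t}$ satisfies $|w^*|=1$, $\gamma(S^*)\ge\alpha$, and $\mathcal L(S^*)\le\ell/c$;*
- *$|p|\le1$, and $\bar p$ is not $\ell$-good;*
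- *$T$ is $\nu$ conditioned on a set $S_{\bar p,s}$ whose $\nu$-measure lies in $[\ell,\ell+\varepsilon]$.*

*Then $u\doteq w^*-p$ satisfies either $|u\cdot p|\ge\kappa$, or $|u\cdot\mathcal V(a)|\ge\kappa$ for some $|a|\le\Omega$.*

## 5 Approximation Analysis: Bridging Ascent Steps and Learning Guarantees

**Homogeneous selectors:** Put $\chi=1$ if $D=\gamma$, and $\chi=2$ otherwise.

**Theorem 7.** *Let $Q$ be $M$-dominated by an isotropic log-concave $D$. In time $\mathrm{poly}(d,M,1/\varepsilon)$, with probability at least $0.9$, Algorithm 1 returns $w\in W\setminus\{0\}$ such that*
$$\nu(S_w)\le C\log^\chi(M/\varepsilon)\inf_{u\in W\setminus\{0\}}\nu(S_u)+2\varepsilon,$$
*where $C$ is universal.*

*Proof.* Assume that the sample is regular, and fix a unit $u\in W$. Suppose that an iterate satisfies
$$\hat\nu(S_w)>\max\{\varepsilon,\ 16H^2\hat\nu(S_u)\}.\tag{2}$$
Then $T(S_u)\le1/(16H^2)$. By Lemma 5, $\bar g=g/|g|$ satisfies $\bar g\cdot u\ge\mu$. Also $\bar g\cdot w\le0$, because $T$ is supported on $S_w$. Since $u/\mu\in W$,
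$$
|\Pi_W(w+\bar g)-u/\mu|^2\le|w-u/\mu|^2+2\bar g\cdot(w-u/\mu)+1\le|w-u/\mu|^2-1.
$$
The initial squared distance is $\mu^{-2}$, so some recorded iterate violates (2). Replacing zero by a nonzero vector cannot increase $\hat\nu(S_w)$, because $S_0=\mathbb R^d$. By (R1), the output satisfies $\nu(S_w)\le16H^2\nu(S_u)+2\varepsilon$. Finally, $H^2=O(\log^\chi(M/\varepsilon))$ and $\mu^{-2}=O((M/\varepsilon)^6)$. ∎

**Corollary 8.** *Let $Q=D$ be isotropic log-concave, and let $\mathrm{opt}=\inf_{u\in W\setminus\{0\}}\mathcal L(S_u)$. In time $\mathrm{poly}(d,1/\varepsilon)$, with probability at least $2/3$, one can find $w\in W\setminus\{0\}$ with*
$$\mathcal L(S_w)\le O\big(\mathrm{opt}\cdot\log^\chi(2/\mathrm{opt})\big)+\varepsilon.$$

*Proof.* By (F2), $\nu(S_w)\le\mathcal L(S_w)\le e\,\nu(S_w)$. Apply Theorem 7 with $M=1$ and each dyadic accuracy in $[\varepsilon/2,1/2]$. One of these is within a factor two of $\max(\mathrm{opt},\varepsilon)$, and its output has error $O(\mathrm{opt}\log^\chi(2/\mathrm{opt})+\varepsilon)$. Select the output with least $\hat\nu$ on a fresh sample, and rescale $\varepsilon$. ∎

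**Remark:** Taking $W=\{w:w\cdot x_0\ge0\}$ forces the selector to contain a query point $x_0$. Theorem 7 also applies to ordinary classification with labels $Y\in\{\pm1\}$: run it on the pairs $(-YX,1)$. This learns homogeneous halfspaces with approximation factor $O(\log^\chi(M/\varepsilon))$ under every $M$-dominated marginal. An example is a Gaussian truncated to an arbitrary unknown set of mass $1/M$.

**General selectors:** Let $\mathrm{opt}_\alpha$ be the infimum of $\mathcal L(S)$ over halfspaces with $\gamma(S)\ge\alpha$.

**Theorem 9.** *Let $Q=\gamma$. Fix $\alpha,\lambda\in(0,1)$ and $c>1/(1-\lambda)$. In time $(d/\varepsilon)^{O_{\alpha,\lambda,c}(1)}$, with probability at least $2/3$, one can find a halfspace $S$ with*
$$\gamma(S)\ge\lambda\alpha,\qquad\mathcal L(S)\le c\cdot\mathrm{opt}_\alpha+\varepsilon.$$

*Proof.* We may assume $c\,\mathrm{opt}_\alpha<1$. Run Algorithm 2 at every level in $\{\varepsilon,2\varepsilon,\dots\}\cap(0,1+\varepsilon]$. Consider the least level $\ell>c\,\mathrm{opt}_\alpha$, and fix $S^*$ as in Lemma 6.

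*One step.* Condition on the past, and suppose that $\bar p$ is not $\ell$-good. The function $s\mapsto\nu(S_{\bar p,s})$ is continuous, with limit at least $\ell+\varepsilon$ at $-\infty$. By the Dvoretzky–Kiefer–Wolfowitz inequality, an empirical quantile at level $\ell+\varepsilon/2$, computed from $O(\varepsilon^{-2})$ samples, is a valid threshold with probability at least $0.95$. Rejection sampling then costs at most $1/\varepsilon$ draws per sample in expectation, and stays within a polynomial budget with probability at least $0.95$.

Lemmas 4 and 6 therefore imply that, with probability at least $1/3$,
$$\operatorname{tr}(\Gamma+pp^\top)\le71\Lambda,\qquad u^\top(\Gamma+pp^\top)u\ge\kappa^2/64.$$
Given this event, $u\cdot\xi\ge\kappa/8$ with probability at least $0.15$. By Markov's inequality, $|\xi|^2\le710\Lambda$ with probability at least $0.9$. When both hold, $u\cdot\xi/|\xi|\ge\eta$, and the update decreases $|w^*-p|^2$ by at least $\eta^2$. Such a decrease thus has conditional probability at least $1/60$.

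*Restarts.* Initially $|w^*-p|^2=1$, so $J=\lfloor\eta^{-2}\rfloor+1$ consecutive decreases are impossible. A run therefore records an $\ell$-good direction with probability at least $60^{-J}$. Since $J=O(\Lambda/\kappa^2)$, this probability is at least $\varepsilon^{O_\kappa(1)}$. Among $3\cdot60^J$ independent runs, some run records such a direction with probability at least $0.95$.

*Validation.* For every recorded direction, list the halfspaces of masses $\lambda\alpha(1+j\varepsilon)<1$, for $j=0,1,\dots$. Rounding a mass down to this grid raises $\mathcal L$ by at most $\varepsilon$. Hence some candidate has error at most $\ell+2\varepsilon$.

With probability at least $0.95$, a fresh polynomial sample estimates $\nu$ within $\lambda\alpha\varepsilon$ on all candidates. The minimizer of $\hat\nu(S)/\gamma(S)$ then has error at most $\ell+4\varepsilon\le c\,\mathrm{opt}_\alpha+5\varepsilon$. Rescale $\varepsilon$. ∎

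## 6 Related Work

*(i) Conditional classification:* Besides their algorithm, Huang and Juba (2025a) proved cryptographic hardness of small additive error for general halfspaces, which motivates multiplicative guarantees. Huang and Juba (2025b) obtained $O(\mathrm{opt}^{1/4})$ for homogeneous selectors containing a query point, under a family of well-behaved marginals. We do not claim to cover that entire family.

*(ii) Agnostic and reliable learning:* Constant factors are known for the ordinary error of homogeneous halfspaces under isotropic log-concave marginals (Awasthi et al., 2017). They do not transfer to our objective. Under $\gamma$, predicting $Y=0$ exactly on $S_w$ has error $\mathcal L(S_w)+1/2-\mathbb P(Y=1)$, and the offset can be constant even when $\mathrm{opt}=0$.

The closest algorithm to Algorithm 2 is the reliable learner of Diakonikolas, Ren and Zarifis (2024). It performs a random walk guided by Hermite tensors of the errors, and its running time bound is superpolynomial in $1/\varepsilon$. We borrow that random-walk strategy. Lemma 4 is what shortens the walk to logarithmic length.

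*(iii) Reweighting and direction finding:* Step 2 of Algorithm 1 is a regularized, low-rank version of the transform of Forster (2002), which Diakonikolas, Kane and Tzamos (2021) used for noisy halfspaces. The low rank replaces dependence on $d$ by dependence on $\log(M/\varepsilon)$. Up to scaling, $\mathcal V$ is the Stein-type vector of non-Gaussian component analysis (Blanchard et al., 2006). Regressing $Z'$ on $Z$ is a form of denoising score matching (Vincent, 2011). The subspace in App. C uses the influence-matrix construction of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis (2021).

**Table 1:** Polynomial-time guarantees, omitting additive $\varepsilon$.

| Result | Features | Selectors | Conditional error |
|---|---|---|---|
| Huang and Juba (2025a) | Gaussian | homogeneous | $\tilde O(\mathrm{opt}^{1/2})$ |
| Huang and Juba (2025b) | well-behaved | homogeneous, query point | $O(\mathrm{opt}^{1/4})$ |
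| **Corollary 8** | Gaussian | homogeneous, optional query point | $O(\mathrm{opt}\log(2/\mathrm{opt}))$ |
| **Corollary 8** | isotropic log-concave | homogeneous, optional query point | $O(\mathrm{opt}\log^2(2/\mathrm{opt}))$ |
| **Theorem 9** | Gaussian | general, mass at least $\lambda\alpha$ | $c\,\mathrm{opt}_\alpha$, any fixed $c>\frac1{1-\lambda}$ |

## 7 Conclusion

Ratio surrogates built on the current errors yield near-linear conditional error for homogeneous halfspaces. To our knowledge, they also yield the first polynomial-time constant-factor guarantee for general halfspaces.

The results have limits. We have not removed the logarithms for exactly homogeneous selectors. Theorem 9 needs Gaussian features and gives up some mass, and its running-time exponent is a large constant depending on $\alpha,\lambda,c$.

# Supplementary Material

## A Calibration Proofs

### A.1 Proof of Lemma 5

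Let $\sigma^2=u^\top\Sigma_Au$ and $z=(A+c_0I)^{-1}u$. Lemma 3 gives $\sigma^2\ge2^{-k}/c_0$ and
$$z^\top Az+c_0|z|^2=u^\top(A+c_0I)^{-1}u\le\sigma^2.$$
Put $v=z/|z|$. Since $u=Az+c_0z$, the Cauchy–Schwarz inequality yields
$$|u\cdot x|\le\sigma\sqrt{x^\top Ax}+\sigma\sqrt{c_0}\,|v\cdot x|.$$
Define $R=|u\cdot X|/(\sigma\rho_A(X))$. Then $\mathbb E_TR^2=1$ and $R\le\sqrt k+\sqrt{c_0}|v\cdot X|$.

Since $T\le\hat Q/\varepsilon$, (R2) gives $\|(R-H)_+\|_{L^2(T)}\le1/4$. Hence $\|\min(R,H)\|_{L^2(T)}\ge3/4$, and
$$\mathbb E_TR\ge\frac{\mathbb E_T[\min(R,H)^2]}{H}\ge\frac1{2H}.$$
On the other hand,
$$\mathbb E_T[R\,\mathbf 1_{S_u}]\le H\,T(S_u)+\tfrac14\sqrt{T(S_u)}\le\frac1{8H}.$$
It follows that
$$u\cdot g=\sigma\big(\mathbb E_TR-2\mathbb E_T[R\,\mathbf 1_{S_u}]\big)\ge\frac\sigma2\,\mathbb E_TR\ge\frac\sigma{4H}.$$
This proves $\mathcal U_A(u)\ge1/2$ and $g\neq0$. Finally, (R2) and $\rho_A\ge1$ give
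$$|g|\le\sup_{|v'|=1}\mathbb E_T|v'\cdot X|\le b+1\le H.$$
Thus $u\cdot g/|g|\ge\sigma/(4H^2)\ge\mu$. ∎

### A.2 Proof of Lemma 6

Put $\beta=\gamma(S^*)$ and $\Delta=\alpha(1-\lambda-1/c)>0$. By assumption,
$$T(S^*)\le\nu(S^*)/\ell\le\beta/c.\tag{3}$$

Let $\ell'\le\ell+\varepsilon$ be the normalizing constant of $T$. Parallel halfspaces are nested, so $T(S_{\bar p,r})=\min\{1,\nu(S_{\bar p,r})/\ell'\}$. As $\bar p$ is not $\ell$-good, this is at least $\gamma(S_{\bar p,r})$ whenever $\gamma(S_{\bar p,r})\ge\lambda\alpha$. Consequently,
$$T(p\cdot X\ge r)\ge\mathbb P(p\cdot G\ge r)-\lambda\alpha\qquad(r\in\mathbb R).\tag{4}$$
This also holds trivially for $p=0$.

Suppose that both conclusions of the lemma fail. Let $N,N'$ be independent standard normal scalars, independent of $X$ and $G$. We compare $w^*\cdot X$ with $p\cdot X+|u|N$.

For $\omega\in\mathbb R$ and $r\in[0,1]$, set
$$\theta_r=\omega(p+ru),\qquad f_\omega(r)=e^{(r^2-1)\omega^2|u|^2/2}\,\mathbb E_Te^{i\theta_r\cdot X}.$$
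The two characteristic functions are $f_\omega(1)$ and $f_\omega(0)$. Also $|\theta_r|\le|\omega|$, because $p+ru$ is a convex combination of $p$ and $w^*$. Differentiation gives
$$f_\omega'(r)=i\omega\,e^{(r^2-1)\omega^2|u|^2/2}\,\mathbb E_T\big[\big(u\cdot(X-i\theta_r)+i\omega\,u\cdot p\big)e^{i\theta_r\cdot X}\big].$$
Integrating out $G$ in the definition of $\mathcal V$ gives
$$\mathbb E_T[(X-i\theta)e^{i\theta\cdot X}]=\sqrt2\,e^{|\theta|^2/2}\,\mathcal V(\sqrt2\,\theta).$$
Thus, for $|\omega|\le\Omega/\sqrt2$,
$$|f_\omega(1)-f_\omega(0)|\le\kappa|\omega|\big(\sqrt2e^{\omega^2/2}+|\omega|\big)\le3\kappa|\omega|e^{\omega^2/2}.$$

Add $hN'$ to both variables, where $h>0$. By Fourier inversion, the resulting distribution functions differ everywhere by at most
$$
\frac1{2\pi}\int\frac{|f_\omega(1)-f_\omega(0)|}{|\omega|}e^{-h^2\omega^2/2}\,d\omega
\le\kappa\Omega e^{\Omega^2/4}+\int_{|\omega|>\Omega/\sqrt2}\frac{e^{-h^2\omega^2/2}}{|\omega|}\,d\omega\doteq\delta_0.
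$$
Using $\mathbb P(hN'>\sqrt h)\le h$, then this comparison, and then (4), we obtain
$$
\begin{aligned}
T(S^*)&\ge\mathbb P(w^*\cdot X+hN'\ge t+\sqrt h)-h\\
&\ge\mathbb P(p\cdot G+|u|N+hN'\ge t+\sqrt h)-\lambda\alpha-\delta_0-h.
\end{aligned}
$$
The variable in the last line is a centered Gaussian of variance $1-2u\cdot p+h^2$. As $h,\kappa\to0$, the last probability therefore tends to $\beta$, uniformly in $t$.

Choose $h\le\Delta/4$ and an upper bound on $\kappa$ so that this probability is at least $\beta-\Delta/4$. Next choose $\Omega$ large, and finally $\kappa$ small, so that $\delta_0\le\Delta/4$. These choices depend only on $\Delta$. Since $\beta\ge\alpha$,
$$T(S^*)\ge\beta-\lambda\alpha-3\Delta/4\ge\beta/c+\Delta/4,$$
which contradicts (3). ∎

## B Proof of Tractability (Lemma 3)

*Regularity.* Quadratic inequalities form a class of VC dimension $O(d^2)$. With $n$ samples, the deviations in (R1) are thus at most $\zeta=O(d/\sqrt n)$ with probability at least $0.95$. By (F2), domination and a union bound, all sample points have norm at most $r_n=\sqrt d\,(1+\log(100Mnd))$ with probability at least $0.99$.

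Integrating tails bounds $\mathbb E_D[(|v\cdot X|-b)_+^2]$ by $2e^{1-b}$ in general, and by $4e^{-b^2/2}$ for $D=\gamma$. By the choice of $b$,
$$
\mathbb E_{\hat Q}[(|v\cdot X|-b)_+^2]=\int_0^{r_n}2s\,\hat Q(|v\cdot X|>b+s)\,ds\le\frac{\varepsilon}{32c_0}+\zeta r_n^2.
$$
A polynomial $n$ therefore gives both (R1) and (R2).

*Termination.* By the matrix determinant lemma, each update doubles $\det(I+A/c_0)$. It increases $\mathbb E_T\log\rho_A^2$ by
$$\mathbb E_T\log\Big(1+\frac{(a\cdot X)^2}{k\rho_A(X)^2}\Big)\le\frac{a^\top\Sigma_Aa}{k}<\frac1k.$$
Suppose that $k$ updates occur. Then $\mathbb E_T\log\rho_A^2\le1$. By Markov's inequality and $e^2-1<7$, the set $E=\{x:x^\top Ax\le7k\}$ has $T(E)\ge1/2$. Hence $\hat Q(E)\ge\varepsilon/2$.

The matrix $A$ has at most $k$ nonzero eigenvalues $\lambda_j$, and $\prod_j(1+\lambda_j/c_0)=2^k$. Let $\mathcal J=\{j:\lambda_j\ge c_0/4\}$. Each factor outside $\mathcal J$ is at most $5/4$, and each factor in $\mathcal J$ is at most $5\lambda_j/c_0$. Therefore
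$$\prod_{j\in\mathcal J}\frac{5\lambda_j}{c_0}\ge(8/5)^k.$$
Apply (F1) to the span of the corresponding eigenvectors, with coordinates $x_j$:
$$
D(E)\le e^{k/10}\,\mathbb E_D\exp\Big(-\sum_{j\in\mathcal J}\frac{\lambda_jx_j^2}{70}\Big)
\le e^{k/10}\prod_{j\in\mathcal J}\sqrt{\frac{70\pi C_0^2}{\lambda_j}}
\le e^{k/10}(5/8)^{k/2}\le e^{-k/8}.
$$
Since $E=-E$, domination and (R1) give $\hat Q(E)\le\varepsilon/8+\varepsilon/16$, a contradiction.

The loop thus stops before $k$ updates, which means that $\Sigma_A\succeq(A+c_0I)^{-1}$. All eigenvalues of $I+A/c_0$ are at least one, and their product is at most $2^k$. This proves the second inequality. ∎

## C Proof for the Direction Estimator (Lemma 4)

By rotation invariance, the joint law of $(Z,Z')$ is at most $1/\varepsilon$ times the standard Gaussian on $\mathbb R^{2d}$. Constants below may depend on $\Omega$ and $\kappa$.

**Step 1: A subspace outside which moments are small.** Choose an integer $m$ with $(2e\Omega/\sqrt m)^m\le\kappa/120$. Let $f$ be the $L^2(\gamma)$-projection of the density of $Z$ relative to $\gamma$ onto polynomials of degree at most $4m$. For any such polynomial $q$ of unit norm, (F3) gives
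$$\mathbb E\,q(Z)\le\varepsilon^{-1/\Lambda}\|q\|_{L^\Lambda(\gamma)}\le e\Lambda^{2m}.$$
Hence $\|f\|_{L^2(\gamma)}\le e\Lambda^{2m}$.

Each Hermite coefficient of $f$ is the mean of a variable with second moment at most $1/\varepsilon$. For any constant $\delta>0$, polynomially many samples thus give a polynomial $\hat f$ of degree at most $4m$ with $\|\hat f-f\|_{L^2(\gamma)}\le\delta$, with probability at least $0.9$. Condition on this event.

Let $E$ be the span of the eigenvectors of $\mathbb E_\gamma[\nabla\hat f\,\nabla\hat f^\top]$ with eigenvalues above $\delta^2$. This matrix has trace at most $4m\|\hat f\|_{L^2(\gamma)}^2$, so $\dim E=O(\Lambda^{4m})$. The algorithm returns $\Gamma=0$ if this dimension bound fails.

Let $h_j$ be the normalized Hermite polynomials. For unit $v\perp E$ and $1\le j\le4m$, Gaussian integration by parts gives
$$|\mathbb E\,h_j(v\cdot Z)|\le\delta+j^{-1/2}\big|\mathbb E_\gamma[\partial_v\hat f(x)\,h_{j-1}(v\cdot x)]\big|\le2\delta.$$
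Expand $s^{4m}$ in Hermite polynomials. For $\delta$ small enough in terms of $m$,
$$\mathbb E(v\cdot Z)^{4m}\le(4m-1)!!+1\le(4m)^{2m}.\tag{5}$$

**Step 2: The feature space.** For every unit $v$ and $r\ge\Lambda$, domination gives $\|v\cdot Z\|_r\le e\sqrt r$. Choose an integer $m'=O(\sqrt\Lambda)$ with
$$\big(e^2\Omega\sqrt{4m'+\Lambda}/m'\big)^{m'}\le\kappa/120.$$
Let $\mathcal F$ be spanned by products of a polynomial of degree at most $m$ on $\mathbb R^d$ and a polynomial of degree at most $m'$ in the coordinates of $E$. Then
$$\dim\mathcal F\le(d+1)^m\exp\big(O(\sqrt\Lambda\log\Lambda)\big)=(d/\varepsilon)^{O(1)}.$$

Write $a=a_1+a_2$ with $a_1\in E$ and $a_2\perp E$. Replace $e^{ia_1\cdot Z}$ and $e^{ia_2\cdot Z}$ by their Taylor polynomials of degrees $m'-1$ and $m-1$, and call the product $q(Z)$. The two remainders are bounded by
$$R_1=|a_1\cdot Z|^{m'}/m'!,\qquad R_2=|a_2\cdot Z|^m/m!.$$
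By (5), the choices of $m$ and $m'$, and $j!\ge(j/e)^j$, both have $L^4$ norm at most $\kappa/120$. Therefore
$$\|e^{ia\cdot Z}-q(Z)\|_2\le\|R_1+R_2+R_1R_2\|_2\le\kappa/40.\tag{6}$$
The real and imaginary parts of $q$ belong to $\mathcal F$.

**Step 3: The estimator and its trace.** Draw $n$ fresh pairs $(Z_j,Z_j')$. Let $\mathbf Z'$ be the matrix with rows $Z_j'$. Let $\Pi$ be the orthogonal projector of $\mathbb R^n$ onto the evaluations of $\mathcal F$ at $Z_1,\dots,Z_n$. Define
$$
\Gamma_1=\tfrac1n\mathbf Z'^\top\Pi\mathbf Z',\qquad
\Gamma_2=\big(\tfrac1n\mathbf Z'^\top\mathbf Z'-2I\big)_+,\qquad
\Gamma=\Gamma_1+\Gamma_2,
$$
where $(\cdot)_+$ keeps the positive eigenvalues. The value of (1) is $(u^\top\Gamma_1u)^{1/2}$.

Let $\psi(Z)=\mathbb E[Z'\mid Z]$. Under the standard Gaussian on $\mathbb R^{2d}$, the function $\exp(\psi(z)\cdot z'-|\psi(z)|^2/2)$ has mean one. Jensen's inequality and domination give
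$$\tfrac12\mathbb E|\psi(Z)|^2=\mathbb E\big[\psi(Z)\cdot Z'-\tfrac12|\psi(Z)|^2\big]\le\log(1/\varepsilon)\le\Lambda.$$
Given $Z_1,\dots,Z_n$, the residuals $Z_j'-\psi(Z_j)$ are independent and centered. Also $\sum_j\Pi_{jj}^2\le\dim\mathcal F$ and $\mathbb E|Z'|^4\le3d^2/\varepsilon$. Hence
$$
\mathbb E\operatorname{tr}\Gamma_1\le2\Lambda+\frac1n\mathbb E\sum_j\Pi_{jj}|Z_j'|^2\le2\Lambda+\sqrt{\frac{3d^2\dim\mathcal F}{n\varepsilon}}.
$$

For a fixed orthogonal projector $P$ of rank $r$, Jensen's inequality and domination likewise give
$$\mathbb E|PZ'|^2\le4\log\mathbb E\,e^{|PZ'|^2/4}\le4\Lambda+2r\log2.$$
Thus $\operatorname{tr}(\mathbb E[Z'Z'^\top]-2I)_+\le4\Lambda$. The map $B\mapsto\operatorname{tr}(B-2I)_+$ is $\sqrt d$-Lipschitz in Frobenius norm, so
$$\mathbb E\operatorname{tr}\Gamma_2\le4\Lambda+\sqrt{3d^3/(n\varepsilon)}.$$
For polynomial $n$, we obtain $\mathbb E\operatorname{tr}\Gamma\le7\Lambda$. Therefore $\operatorname{tr}\Gamma\le70\Lambda$ with probability at least $0.9$.

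**Step 4: Detection.** Assume $|u\cdot\mathcal V(a)|\ge\kappa$. Give $\mathbb C^n$ the averaged inner product, and put $y=\mathbf Z'u$ and $\varphi=(e^{ia\cdot Z_j})_j$. By Chebyshev's inequality, $|\langle y,\varphi\rangle|\ge\kappa/2$ with probability at least $0.9$, for polynomial $n$. By (6) and Markov's inequality, $\|(I-\Pi)\varphi\|\le\kappa/12$ with probability at least $0.9$.

Let $\sigma^2=u^\top\Gamma u$. Then $\|\Pi y\|\le\sigma$ and $\|y\|^2\le2|u|^2+u^\top\Gamma_2u\le8+\sigma^2$. Since $\|\varphi\|=1$,
$$
\frac\kappa2\le\|\Pi y\|+\|y\|\,\|(I-\Pi)\varphi\|\le\sigma+\frac\kappa{12}(3+\sigma).
$$
This implies $\sigma\ge\kappa/8$. The four failure events in Steps 1, 3 and 4 have total probability at most $0.4$. ∎
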